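# Parity Values of Graph-Preserving Recursive Robust Markov Chains: Undecidable, but Computable with Arbitrarily Small Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust Markov chain, an adversarial environment picks every transition distribution from an uncertainty set. For finite chains with linearly defined sets, parity values are computable in polynomial time. We study chains with recursion, modelled by a pushdown stack. We assume that the uncertainty sets are linearly defined and *graph-preserving*: the environment can change the probability of a rule but cannot switch the rule off. Such a chain is a recursive Markov decision process, a model whose values cannot be approximated in general. We prove three results. First, for every parity objective and every rational $\eta>0$, one can compute an algebraic number between the value of the chain and its value after all uncertainty sets are enlarged by $\eta$. Second, for $L_1$ and $L_\infty$ balls in the graph-preserving range, the radius up to which an $\omega$-regular property holds with a prescribed probability is computable to any precision. This includes probability one. Third, the slack cannot be removed: with a single coin whose bias ranges over an arbitrarily short interval, it is undecidable whether the value is 0 or 1.

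## 1 Introduction

**Robust Markov Chains.** Transition probabilities are rarely known exactly. Robust models replace each transition distribution by a set of distributions, from which an environment chooses at every step (Iyengar 2005; Nilim and El Ghaoui 2005). A robust Markov chain (RMC) is the case in which the agent has no choices left. It is the model that one must solve to verify a given system or evaluate a given policy. Asadi et al. (2026a) compute the parity values of finite RMCs with linearly defined uncertainty sets in polynomial time. They use this algorithm to solve finite robust Markov decision processes (MDPs).

**Recursion.** Programs with recursive procedures, and systems with an unbounded queue or inventory, have infinitely many states. Their standard model is the probabilistic pushdown automaton. When its probabilities are exact, quantitative $\omega$-regular model checking is decidable (Esparza, Kučera, and Mayr 2004; Etessami and Yannakakis 2009, 2012). The answers can be fragile. For example, a procedure that makes one recursive call on average may terminate almost surely, yet diverge with positive probability after an arbitrarily small perturbation. It is therefore natural to ask how much uncertainty a recursive system tolerates.

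**Quantitative Analysis.** The environment makes a recursive chain into a recursive MDP. For these, qualitative termination is undecidable and optimal termination probabilities cannot be approximated (Etessami and Yannakakis 2015). The best behavior inside a call depends on the entire stack below it. Truncating the stack does not suffice, because a parity objective depends on runs whose stack grows forever.

**Contributions.** We consider pushdown RMCs with linearly defined, graph-preserving uncertainty sets. There is no agent choice in this model. We do not restrict the number of control states, the form of the recursion, or the running time.

1. We give an algorithm for all parity objectives that needs only an arbitrarily small slack (Theorem 10). Let $\mathrm{val}^\eta$ be the value after every uncertainty set, including every singleton, is enlarged by $\eta$ within its support. Given a rational $\eta>0$, the algorithm returns an algebraic number $v$ with
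$$\mathrm{val}^\eta\le v\le \mathrm{val}^0 .$$
Thus $v$ is a sound guarantee for the given model, and it is at least the exact value of a slightly more uncertain model. The running time is elementary.

2. For graph-preserving $L_1$ and $L_\infty$ balls, we deduce that the robustness radius is computable to any precision, for every rational probability threshold (Corollary 11). Moreover, the value can be approximated within $\varepsilon$ at all positive rational radii in this range, with at most $1/\varepsilon$ exceptions.

3. We show that slack is necessary (Theorem 12). For every rational $a\in(0,\frac12)$, distinguishing value 0 from value 1 is undecidable for chains whose only randomness is a coin with bias in $[a,\frac12]$.

The algorithm rests on one observation. Every possible result of a call is produced by some short path, and graph preservation bounds the probability of this path from below. With slack, the environment can move probability among these paths. This pays for rounding the result distribution of a call to a finite grid. Nested calls pay for their own rounding, so errors do not accumulate with the recursion depth. The probability that a call returns at all is never rounded.

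**Related Work.** Quantitative $\omega$-regular analysis of finite robust models is treated by Wolff, Topcu, and Murray (2012), Asadi et al. (2026a), and Bahmani et al. (2026). The closest results for recursive models are those of Etessami and Yannakakis (2015). Their undecidability proofs use a controller that selects transitions exactly, and their main positive results concern procedures with a single exit. We know of no earlier algorithm for multi-exit recursion under adversarial uncertainty. Appendix A discusses further work and credits the techniques we borrow.

## 2 Preliminaries and Model Description

**Notation.** The set of distributions on a finite set $A$ is $\Delta(A)$. A *sub-distribution* is a vector $z\ge0$ whose mass $|z|=\sum_a z(a)$ is at most 1. Functions are compared pointwise.

**Pushdown RMCs.** A pushdown RMC $\mathcal R$ has a finite set $Q$ of control states and a finite stack alphabet $\Gamma$. A *configuration* is a word in $Q\Gamma^*$, and a *head* is a word in $Q\Gamma$. One head $\alpha_0$ is initial. Each head $\alpha$ has a nonempty set of rules $\mathsf{Rules}(\alpha)\subseteq Q\Gamma^{\le2}$ and a nonempty uncertainty set $\mathcal P(\alpha)\subseteq\Delta(\mathsf{Rules}(\alpha))$.

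In configuration $\alpha w$, the environment picks $p\in\mathcal P(\alpha)$. A rule $y$ is drawn from $p$, and the next configuration is $yw$. Configurations with an empty stack are absorbing, and a run that reaches one *terminates*.

**Calls.** Whenever a run is in a configuration $\alpha w$, a *call* of $\alpha$ starts. The call *returns in* $r$ if the first later configuration of stack height $|w|$ is $rw$. It *diverges* if there is no such configuration.

Let $\mathsf{Exit}(\alpha)\subseteq Q$ be the set of states in which a call of $\alpha$ can return. For each $r\in\mathsf{Exit}(\alpha)$, fix a shortest path $\pi_{\alpha,r}$ from $\alpha$ to $r$. Let $N\ge1$ bound the lengths of all these paths. By standard pushdown reachability, these objects are computable and $N$ is at most exponential.

**Model Assumption.** We make two assumptions throughout.

- Each $\mathcal P(\alpha)$ is *linearly defined* (Asadi et al. 2026a). That is, it is a polytope given by rational linear inequalities, possibly with auxiliary variables.
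- The uncertainty is *graph-preserving*: every $p\in\mathcal P(\alpha)$ gives positive probability to every rule of $\alpha$.

Let $2\kappa>0$ be the least probability that any of these distributions gives to a rule.

**Slack and Policies.** For $t\ge0$, put
$$\mathcal P^t(\alpha)=\{p\in\Delta(\mathsf{Rules}(\alpha)) : \|p-p'\|_\infty\le t\text{ for some }p'\in\mathcal P(\alpha)\}.$$
These sets are again linearly defined. Slack adds no rules, so deterministic steps stay deterministic. A *$t$-policy* maps each finite path whose last configuration has head $\alpha$ to an element of $\mathcal P^t(\alpha)$. For $t\le\kappa$, a $t$-policy gives every rule probability at least $\kappa$.

**Objectives and Values.** A coloring $C$ assigns a natural number to each control state. A run satisfies $\mathsf{Parity}(C)$ if the largest color that it sees infinitely often is even. We define
$$\mathrm{val}^t=\inf_{t\text{-policies }\tau}\Pr\nolimits^\tau_{\alpha_0}[\mathsf{Parity}(C)].$$
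A product with a deterministic parity automaton brings any $\omega$-regular property of the sequence of control states into this form.

**Problem Statement.**

> Given $\mathcal R$, a coloring $C$ and a rational $\eta>0$, the *quantitative parity problem with slack* asks for a number $v$ with $\mathrm{val}^\eta\le v\le\mathrm{val}^0$.

Since $\mathrm{val}^t$ is nonincreasing in $t$, we may assume $\eta\le\kappa$. Section 3 solves a safety version of this problem, and Section 4 reduces parity to it.

## 3 Quantitative Safety Analysis Sub-Procedure

Fix rationals $0\le s<t\le\kappa$, and put
$$\gamma=(t-s)\kappa^N/8 .$$
The proofs for this section are in Appendix B.

### 3.1 Summaries

The stack below a call affects its value only through a vector $u\in[0,1]^Q$, where $u(r)$ is the payoff for returning in $r$. A *summary* $F$ assigns to each head $\alpha$ a monotone function $F_\alpha:[0,1]^Q\to[0,1]$ that depends only on the coordinates in $\mathsf{Exit}(\alpha)$. Summaries form a complete lattice. We extend them to configurations by
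$$F_q(u)=u(q),\qquad F_{\alpha w}(u)=F_\alpha\big((F_{rw}(u))_{r\in Q}\big).$$
Induction on the stack height of a configuration $c$ gives
$$F_{cw}(u)=F_c(u'),\qquad\text{where } u'(r)=F_{rw}(u).\tag{1}$$

The *window operator* executes $N$ steps and then applies the summary:
$$\Phi^t(F)_\alpha(u)=\min_{t\text{-policies }\tau}\ \mathbb E^\tau_\alpha[F_{c_N}(u)].$$
Here $c_N$ is the configuration after $N$ steps. The operator is monotone and maps summaries to summaries. Its component at $\alpha$ depends only on the components of $F$ at heads that can occur in a run from $\alpha$.

We need two particular summaries. Both are infima of an expected payoff over $t$-policies from $\alpha$, and both pay $u(r)$ for termination in $r$.

- The *safety summary* $S^t$ pays 1 on nonterminating runs.
- The *parity summary* $V^t$ pays the indicator of $\mathsf{Parity}(C)$ on nonterminating runs.

If $u_0$ is the indicator of the even-colored states, then $\mathrm{val}^t=V^t_{\alpha_0}(u_0)$.

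**Lemma 1 (Dynamic programming).** *For every $t\in[0,\kappa]$:*

1. *$S^t_c(u)$ and $V^t_c(u)$ are the infima of the respective expected payoffs from $c$. Moreover, $S^t=\Phi^t(S^t)$ and $V^t=\Phi^t(V^t)$.*
2. *Every summary $F$ with $F\le\Phi^t(F)$ satisfies $F\le S^t$.*

### 3.2 Slack and Rounding

Let $\mathrm{osc}_\alpha(u)$ be the maximum minus the minimum of $u$ on $\mathsf{Exit}(\alpha)$, or 0 if this set is empty. The environment can use slack to move probability from the path to the highest-paying exit onto the path to the lowest-paying one. This gives the following bound.

**Lemma 2 (Slack).** *For every summary $F$, head $\alpha$ and vector $u$,*
$$\Phi^t(F)_\alpha(u)\le\Phi^s(F)_\alpha(u)-\gamma\,\mathrm{osc}_\alpha(u).$$

We spend this gain on rounding. For $e\in\{0,1\}$, an *$e$-piece* for $\alpha$ is a function
$$\ell_z(u)=z\cdot u+(1-|z|)\,e,$$
where $z$ is a sub-distribution on $\mathsf{Exit}(\alpha)$. It describes a call that returns according to $z$ and pays $e$ if it diverges.

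Put $K=\lceil|Q|/\gamma\rceil$. A *grid distribution* is an element of $\Delta(\mathsf{Exit}(\alpha))$ whose entries are multiples of $1/K$. The piece $\ell_z$ is a *grid piece* if $z=0$, or if $z=mx$ for a grid distribution $x$ and a real $m\in[0,1]$.

For $H:[0,1]^Q\to[0,1]$, let $\lceil H\rceil_e$ be the pointwise infimum of the constant 1 and all grid $e$-pieces $\ell\ge H$. We round summaries head by head. Rounding is monotone, and $\lceil H\rceil_e\ge H$.

**Lemma 3 (Rounding).** *If $H_0$ is an infimum of $e$-pieces for $\alpha$ and $H\le H_0-\gamma\,\mathrm{osc}_\alpha$, then $\lceil H\rceil_e\le H_0$.*

A *grid summary* is, at each head, the minimum of 1 and finitely many grid pieces, with at most one piece for each grid distribution. It is described by finitely many real masses. This brings fixed points within reach of the first-order theory of the reals.

For a set $D$ of heads, write $(F,G)$ for the summary that equals $F$ on $D$ and $G$ elsewhere.

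**Lemma 4 (Fixed points).** *Let $G$ be a grid summary with algebraic masses, and let $e\in\{0,1\}$. On summaries over $D$, the map $F\mapsto\lceil\Phi^t(F,G)\rceil_e$ has a least and a greatest fixed point. Both are grid summaries with algebraic masses, and both are computable in elementary time.*

Taking all heads, $e=1$ and the greatest fixed point solves the safety problem.

**Theorem 5.** *Given a graph-preserving, linearly defined pushdown RMC and rationals $0\le s<t\le\kappa$, one can compute in elementary time a grid summary $G$ with algebraic masses such that $S^t\le G\le S^s$.*

## 4 Quantitative Analysis of $\omega$-Regular Pushdown RMCs

Fix $C$ and $\eta\le\kappa$. Put $\theta=\eta/2$ and $\gamma=\theta\kappa^N/8$. This is the constant of Section 3 for both pairs of slacks $(0,\theta)$ and $(\theta,\eta)$. The proofs for this section are in Appendix C.

**Components.** Write $\alpha\to\beta$ if the head $\beta$ can occur in a run from $\alpha$. This relation is reflexive and transitive. Its equivalence classes are the *components*. For a component $D$, let $D^{\downarrow}$ be the set of heads reachable from $D$.

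The component $D$ is *odd* if the largest color of a control state in $D^{\downarrow}$ is odd. It is *live* if some 0-policy, started at a head of $D$, visits $D$ infinitely often with positive probability.

**Lemma 6.**

1. *Under every $\kappa$-policy, almost every run that visits a component $D$ infinitely often visits every head of $D^{\downarrow}$ infinitely often.*
2. *Under every 0-policy, almost every nonterminating run that violates $\mathsf{Parity}(C)$ visits every head of some odd live component infinitely often.*

**Marking.** Let $G$ satisfy $S^\theta\le G\le S^0$, as in Theorem 5. For an odd component $D$, let $G^D$ be the least fixed point over $D$ of
$$F\mapsto\lceil\Phi^\theta(F,G)\rceil_0 .$$
Here recursing in $D$ forever pays 0, and diverging below $D$ pays 1. We *mark* a head $\beta\in D$ if $G^D_\beta(\mathbf 1)<1$.

Let $M$ be the set of marked heads. Choose a rational $g\in(0,1)$ such that $G^D_\beta(\mathbf 1)\le1-g$ for all of them.

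**Lemma 7 (Marking).**

1. *For every $\beta\in M$ there is a sub-distribution $z$ on $\mathsf{Exit}(\beta)$ such that $|z|\le1-g$ and $V^\theta_\beta(u)\le z\cdot u$ for all $u$.*
2. *Every odd live component contains a marked head.*

At a marked head, the environment can mix a small amount of this diverging behavior into any other behavior. The remaining slack compensates for the extra returns. The result is a gain by a fixed factor.

**Lemma 8 (Gain).** *Every $\beta\in M$ satisfies $(1+\gamma g)\,V^\eta_\beta\le\Phi^\theta(V^\eta)_\beta$.*

**Reduction to Safety.** Choose a rational $\zeta\in(0,1)$ with $\zeta^N(1+\gamma g)\ge1$. The *stopped chain* $\mathcal R'$ has a new state $\bot$, which pops the whole stack, and a copy $\bar q$ of every state $q$.

- The head $\bar qX$ has the original rules and uncertainty set of $qX$.
- A marked head $qX$ moves to $\bot X$ with probability $(1-\zeta)/2$, and to $\bar qX$ otherwise.
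- Unmarked heads are unchanged.

The stopped chain is graph-preserving and linearly defined. Let $S'^{\,t}$ be its safety summaries, and extend $u_0$ by 0 on the new states.

**Lemma 9 (Stopping).** *For $t=\min\{\theta,(1-\zeta)/4\}$,*
$$\mathrm{val}^\eta\le S'^{\,t}_{\alpha_0}(u_0)\qquad\text{and}\qquad S'^{\,0}_{\alpha_0}(u_0)\le\mathrm{val}^0 .$$

> **Algorithm 1:** $\mathsf{ParityWithSlack}(\mathcal R,C,\eta)$
> 1. Set $\eta\gets\min\{\eta,\kappa\}$ and $\theta\gets\eta/2$.
> 2. Compute $G$ with $S^\theta\le G\le S^0$ (Theorem 5).
> 3. Compute $G^D$ for every odd component $D$ (Lemma 4).
> 4. Determine $M$, $g$, $\zeta$ and $t$, and build $\mathcal R'$.
> 5. Compute $G'$ with $S'^{\,t}\le G'\le S'^{\,0}$ (Theorem 5).
> 6. Return $G'_{\alpha_0}(u_0)$.

**Correctness and Complexity.** The preceding lemmas give our main result.

**Theorem 10.** *Given a pushdown RMC with graph-preserving, linearly defined uncertainty sets, a parity objective and a rational $\eta>0$, Algorithm 1 returns in elementary time a real algebraic number $v$ with*
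$$\mathrm{val}^\eta\le v\le\mathrm{val}^0 .$$

There is no additive error, so the theorem also covers qualitative questions. If $v=1$, the given model satisfies the objective almost surely under every policy. If $v<1$, the enlarged model does not.

**The Robustness Radius.** Take a probabilistic pushdown automaton with rational probabilities, and a rational $\delta_0>0$ smaller than every rule probability. For $\delta\in[0,\delta_0]$, replace each distribution by the $L_1$ or $L_\infty$ ball of radius $\delta$ on its support. Let $\mathrm{val}(\delta)$ be the resulting parity value.

**Corollary 11.**

1. *For every rational $\lambda\in[0,1]$, the radius $\rho(\lambda)=\sup(\{0\}\cup\{\delta\le\delta_0:\mathrm{val}(\delta)\ge\lambda\})$ is computable to any precision.*
2. *There is a procedure that takes rationals $\varepsilon>0$ and $\delta\in(0,\delta_0)$ and, if it halts, returns $\mathrm{val}(\delta)$ within $\varepsilon$. For each automaton, coloring and $\varepsilon$, it halts for all but at most $1/\varepsilon$ radii.*

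**Remark.** Complementing the objective gives the same results for best-case values. Hence Theorem 10 applies to recursive MDPs in which all actions at a head have the same support. Any recursive MDP acquires this property if, with a fixed positive probability, the chosen action is replaced by a uniformly random one.

## 5 Undecidability Without Slack

Call a pushdown RMC an *$I$-coin chain* if every head has either one rule, or two rules of which the first has a probability ranging over the interval $I$.

**Theorem 12.** *Fix a rational $a\in(0,\frac12)$. For $[a,\frac12]$-coin chains:*

1. *It is undecidable whether the chain terminates almost surely under every 0-policy.*
2. *Given a Büchi objective and the promise that $\mathrm{val}^0\in\{0,1\}$, it is undecidable which value holds.*

The proof, in Appendix D, builds a procedure that makes one recursive call on average when the coin is fair. The environment can raise this average if and only if a given probabilistic automaton accepts some word with probability above $\frac12$.

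## 6 Conclusion and Future Works

For recursive chains with graph-preserving, linearly defined uncertainty, parity values cannot be approximated in general. Arbitrarily small slack makes the quantitative problem solvable, and makes robustness radii computable.

Our algorithm uses quantifier elimination on very large formulas. We have not implemented it, and the complexity of the problem with slack remains open. Our proofs also do not cover uncertainty sets that can switch rules off, or the synthesis of an agent policy against the environment.

## References

Asadi, A.; Chatterjee, K.; Goharshady, E. K.; Karrabi, M.; Montaseri, A.; and Shafiee, A. 2026a. Quantitative analysis of ω-regular robust MDPs. arXiv:2608.25968.

Asadi, A.; Chatterjee, K.; Goharshady, E. K.; Karrabi, M.; and Shafiee, A. 2025. Qualitative analysis of ω-regular objectives on robust MDPs. arXiv:2505.04539.

Asadi, A.; Chatterjee, K.; Ibsen-Jensen, R.; and Totzke, P. 2026b. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612.

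Asarin, E.; and Bouajjani, A. 2001. Perturbed Turing machines and hybrid systems. *LICS*.

Bahmani, S.; Paul, S.; Schewe, S.; Soudjani, S.; and Trivedi, A. 2026. Automata-theoretic verification of interval Markov decision processes. arXiv:2609.21966.

Basu, S.; Pollack, R.; and Roy, M.-F. 2006. *Algorithms in Real Algebraic Geometry*. Springer.

Brázdil, T.; Brožek, V.; Etessami, K.; and Kučera, A. 2013. Approximating the termination value of one-counter MDPs and stochastic games. *Information and Computation* 222.

Esparza, J.; Kučera, A.; and Mayr, R. 2004. Model checking probabilistic pushdown automata. *LICS*.

Etessami, K.; and Yannakakis, M. 2009. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *JACM* 56(1).

Etessami, K.; and Yannakakis, M. 2012. Model checking of recursive probabilistic systems. *ACM TOCL* 13(2).

Etessami, K.; and Yannakakis, M. 2015. Recursive Markov decision processes and recursive stochastic games. *JACM* 62(2).

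Fränzle, M. 1999. Analysis of hybrid systems: An ounce of realism can save an infinity of states. *CSL*.

Gao, S.; Avigad, J.; and Clarke, E. M. 2012. Delta-decidability over the reals. *LICS*.

Gimbert, H.; and Oualhadj, Y. 2010. Probabilistic automata on finite words: Decidable and undecidable problems. *ICALP*.

Hahn, E. M.; Perez, M.; Schewe, S.; Somenzi, F.; Trivedi, A.; and Wojtczak, D. 2019. Omega-regular objectives in model-free reinforcement learning. *TACAS*.

Iyengar, G. 2005. Robust dynamic programming. *Mathematics of Operations Research* 30(2).

Nilim, A.; and El Ghaoui, L. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53(5).

Paz, A. 1971. *Introduction to Probabilistic Automata*. Academic Press.

Sankaranarayanan, S.; Sipma, H.; and Manna, Z. 2005. Scalable analysis of linear systems using mathematical programming. *VMCAI*.

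Wolff, E.; Topcu, U.; and Murray, R. 2012. Robust control of uncertain Markov decision processes with temporal logic specifications. *CDC*.

## Appendix A: Related Work

**Finite and Recursive Models.** Asadi et al. (2025) study qualitative parity for finite robust MDPs. Asadi et al. (2026b) approximate parity values of finite concurrent games in polynomial time. These results do not cover a stack. For one-counter MDPs and games, termination values can be approximated without slack (Brázdil et al. 2013).

**Decidability Through Perturbation.** The idea that small perturbations can make verification decidable appears in work on hybrid systems (Fränzle 1999; Asarin and Bouajjani 2001) and on real constraints (Gao, Avigad, and Clarke 2012). That work perturbs continuous states or constraints on bounded domains. In our model the stack remains exact and unbounded, and only the rule probabilities are perturbed.

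**Borrowed Techniques.** Splitting a run at its diverging calls is standard for probabilistic pushdown automata (Esparza, Kučera, and Mayr 2004). Representing a polytope by fixed directions and real parameters resembles template abstraction (Sankaranarayanan, Sipma, and Manna 2005). Stopping with small probability at designated states follows Hahn et al. (2019), who use it for finite MDPs. Running a probabilistic automaton on a word stored on the stack follows Etessami and Yannakakis (2015).

## Appendix B: Proofs of Section 3

**Proof of Lemma 1.** (1) Both payoffs are unchanged when a finite prefix of the run is deleted. On a diverging call, they do not depend on the stack below that call.

Split a policy from $\alpha w$ at the return of the first call. Given a path that ends with a return in $r$, the conditional expected payoff is at least the value from $rw$. Changing the policy after that path brings it within any $\varepsilon>0$ of this value. Hence the value from $\alpha w$ is the value from $\alpha$ with the values from the configurations $rw$ as exit payoffs. Induction on the stack height gives the first claim. Splitting at step $N$ gives the fixed-point equations.

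(2) Let $v_k(c,u)$ be the infimum, over $t$-policies from $c$, of the expectation of the following payoff. It is $u(r)$ if the run terminates in $r$ within $k$ steps, and 1 otherwise. This quantity is nonincreasing in $k$. Define a summary by $T^k_\alpha(u)=v_k(\alpha,u)$.

The extension $T^k_c$ grants $k$ steps to each successive call, whereas $v_k(c,u)$ grants $k$ steps in total. Splitting as above therefore gives $T^k_c(u)\le v_k(c,u)$. It follows that $\Phi^t(T^k)\le T^{k+N}$.

Since $F\le1=T^0$ and $F\le\Phi^t(F)$, induction gives $F\le T^{jN}$ for all $j$. Exchanging the infima over $j$ and over policies, and using bounded convergence, gives $\inf_jT^{jN}=S^t$. ∎

For a finite measure $\mu$ on runs and a finite path $h$, let $\mu(h)$ be the mass of the runs extending $h$. The *conditional distribution* at $h$ has entries $\mu(h')/\mu(h)$, where $h'$ ranges over the one-step extensions of $h$. A probability measure is the law of a $t$-policy if its conditional distributions lie in the sets $\mathcal P^t$. Let $[\pi_{\alpha,r}]$ be the unit mass on the terminating run that follows $\pi_{\alpha,r}$.

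**Lemma 13 (Reweighting).** *Let $\mu$ be a finite measure of mass at least 1 on runs from $\alpha$. Suppose its conditional distributions lie in $\mathcal P^s$ during the first $N$ steps and in $\mathcal P^t$ afterwards. If $\sum_{r\in\mathsf{Exit}(\alpha)}|a_r|\le2\gamma$, then*
$$\mu'=\mu+\sum_r a_r[\pi_{\alpha,r}]$$
*is a nonnegative measure whose conditional distributions all lie in $\mathcal P^t$.*

*Proof.* Every path of length at most $N$ has $\mu$-mass at least $\kappa^N\ge8\gamma$. Hence $\mu'\ge0$.

The mass of any path changes by at most $2\gamma$. At a path of length less than $N$, each conditional probability therefore changes by at most
$$\frac{4\gamma}{\kappa^N-2\gamma}\le\frac{8\gamma}{\kappa^N}=t-s .$$
A path of length at least $N$ that ends with a nonempty stack is not a prefix of any $\pi_{\alpha,r}$. Its conditional distribution is unchanged. ∎

**Proof of Lemma 2.** We may assume $\mathrm{osc}_\alpha(u)>0$. Let $\mu$ be the law of an $s$-policy attaining $\Phi^s(F)_\alpha(u)$. Let $r^-$ minimize $u$ on $\mathsf{Exit}(\alpha)$, and let $r^+$ maximize it. By Lemma 13,
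$$\mu+\gamma[\pi_{\alpha,r^-}]-\gamma[\pi_{\alpha,r^+}]$$
is the law of a $t$-policy. On the run $\pi_{\alpha,r}$ we have $c_N=r$, so $F_{c_N}(u)=u(r)$. The expectation thus decreases by exactly $\gamma\,\mathrm{osc}_\alpha(u)$. ∎

**Proof of Lemma 3.** It suffices to show $\lceil H\rceil_e\le\ell_z$ for each piece $\ell_z$ in the infimum defining $H_0$. If $z=0$, then $\ell_z$ is itself a grid piece above $H$.

Otherwise write $z=mx$ with $x$ a distribution. The polytope
$$\Big\{y:\ \lfloor Kx(r)\rfloor\le y(r)\le\lceil Kx(r)\rceil\text{ for all }r,\ \ \textstyle\sum_ry(r)=K\Big\}$$
contains $Kx$ and has integer vertices. Hence $x$ is a convex combination of grid distributions $x^j$ with $\|x^j-x\|_1\le|Q|/K\le\gamma$.

The entries of $x^j-x$ sum to zero, so $|(x^j-x)\cdot u|\le\gamma\,\mathrm{osc}_\alpha(u)$. Consequently
$$\ell_{mx^j}\ge\ell_z-\gamma\,\mathrm{osc}_\alpha\ge H .$$
Since $\ell_z$ is a convex combination of these grid pieces, $\lceil H\rceil_e\le\min_j\ell_{mx^j}\le\ell_z$. ∎

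**Proof of Lemma 4.** The map is monotone on a complete lattice, so both fixed points exist by the Knaster–Tarski theorem.

For a fixed grid distribution $x$, the pieces $\ell_{mx}$ are linearly ordered. The condition $\ell_{mx}\ge H$ is closed in $m$. So if any of these pieces lies above $H$, there is a lowest one that does. Every rounded summary, and hence every fixed point, is therefore a grid summary.

Describe a grid summary by one mass for each grid distribution and by flags indicating which pieces are present. The graph of $\Phi^t(F,G)_\alpha$ is first-order definable over the reals in these parameters. Indeed, it is a minimum over finitely many policy variables, which range over polytopes, of an expression built from sums, products and minima.

Rounding and pointwise comparison are first-order definable too. Hence so is the set of parameters describing the least fixed point, and likewise for the greatest. Both sets are nonempty. Quantifier elimination and algebraic sampling give a point in each (Basu, Pollack, and Roy 2006). The formulas have elementary size, and these procedures take elementary time. ∎

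**Proof of Theorem 5.** Let $G$ be the greatest fixed point of $F\mapsto\lceil\Phi^t(F)\rceil_1$. Since $S^t=\Phi^t(S^t)\le\lceil\Phi^t(S^t)\rceil_1$, we have $S^t\le G$.

For the other bound, we first show that $\Phi^s(G)_\alpha$ is an infimum of 1-pieces. Put $\bar u=\mathbf 1-u$. Each $1-G_\beta(u)$ is a maximum of forms $z\cdot\bar u$, with $z$ a sub-distribution on $\mathsf{Exit}(\beta)$.

Substituting such maxima into one another gives a maximum of forms $\big(\sum_rz(r)z_r\big)\cdot\bar u$. Their coefficient vectors are again sub-distributions. By induction on stack height, $G_c$ is thus a minimum of 1-pieces for $\alpha$ whenever $c$ is reachable from $\alpha$. Averaging over $c_N$ and minimizing over policies proves the claim.

Lemmas 2 and 3 now give
$$G=\lceil\Phi^t(G)\rceil_1\le\Phi^s(G).$$
Lemma 1(2) yields $G\le S^s$, and Lemma 4 computes $G$. ∎

## Appendix C: Proofs of Section 4

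### C.1 Components and Marking

**Proof of Lemma 6.** (1) Suppose $\alpha\to\beta$. There is a fixed path, of some length $l$, that leads from $\alpha$ to the head $\beta$ without touching the stack below. After each visit to $\alpha$, it is followed with conditional probability at least $\kappa^l$. The conditional Borel–Cantelli lemma gives the claim.

(2) A nonterminating run has infinitely many times at which the stack height is at most every later height. The calls starting at these times diverge. Their heads satisfy $\beta_1\to\beta_2\to\cdots$, so they eventually lie in one component $D$.

From then on, the run stays in $D^{\downarrow}$. By (1), it almost surely visits all of $D^{\downarrow}$ infinitely often. If the run violates the objective, then $D$ is odd.

Suppose $D$ is not live. After any finite path ending with a head in $D$, the call starting there visits $D$ infinitely often with probability 0. There are only countably many finite paths, so the component $D$ obtained above is almost surely live. ∎

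**Proof of Lemma 7(1).** Fix an odd component $D$, and put $F=(G^D,G)$. Then
$$\Phi^\theta(F)_\beta\le F_\beta\quad(\beta\in D),\qquad S^\theta_\beta\le F_\beta\quad(\beta\notin D).$$
We show that $V^\theta_\alpha\le F_\alpha$ for all $\alpha\in D$. This suffices: for a marked $\alpha$, one of the pieces $z\cdot u$ of $F_\alpha$ has $|z|=F_\alpha(\mathbf 1)\le1-g$.

Fix $u$ and $\varepsilon>0$. We build a $\theta$-policy from $\alpha$ in rounds $k=1,2,\dots$. Suppose round $k$ starts in $\beta w$, and put $u'(r)=F_{rw}(u)$.

- If $\beta\in D$, follow a policy attaining $\Phi^\theta(F)_\beta(u')$. End the round after $N$ steps or when this call returns, whichever comes first.
- If $\beta\notin D$, follow an $\varepsilon2^{-k}$-optimal policy for $S^\theta_\beta(u')$ until this call returns.

With an empty stack, a round is one idle step.

Let $Y_k=F_c(u)$ if round $k$ ends in $c$, and let $Y_k=1$ if round $k$ is never completed. Put $Y_0=F_\alpha(u)$. By (1),
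$$\mathbb E[Y_k]\le\mathbb E[Y_{k-1}]+\varepsilon2^{-k}.$$

The payoff defining $V^\theta_\alpha(u)$ is almost surely at most $\liminf_kY_k$. There are three cases.

- If the run terminates in $r$, both equal $u(r)$.
- If some round never ends, the limit is 1.
- Otherwise infinitely many rounds start in $D$, because every other round lowers the stack. The run stays in $D^{\downarrow}$ and almost surely visits all of it infinitely often, by Lemma 6(1). Since $D$ is odd, the payoff is 0.

Fatou's lemma gives $V^\theta_\alpha(u)\le F_\alpha(u)+\varepsilon$. ∎

**Proof of Lemma 7(2).** Let $D$ be odd and live. All policies in this proof are 0-policies. Let $E$ be the event that $D$ is visited infinitely often. Choose $\alpha\in D$ and $\tau$ with $\Pr^\tau_\alpha[E]>0$.

Call the heads in $D^{\downarrow}\setminus D$ *lower*. No head of $D$ occurs during a call of a lower head. Call a policy *tame* if almost every run terminates or lies in $E$.

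*Step 1: calls of lower heads can be made to return with probability arbitrarily close to 1.* Suppose calls of a lower head $\beta$ return with probability at most $1-\varepsilon$ under every policy. Then $k$ successive non-overlapping calls of $\beta$ all return with probability at most $(1-\varepsilon)^k$. By Lemma 6(1), almost every run in $E$ calls $\beta$ infinitely often, and all these calls return. This contradicts $\Pr^\tau_\alpha[E]>0$.

*Step 2: a tame policy exists from every configuration reachable from $D$.* Apply Step 1 to the successive top symbols. This gives a policy that, within a bounded number of steps, reaches a head of $D$ or the empty stack with probability at least $\frac12$. Play it for that many steps, take one further step, and repeat from the configuration reached. The resulting policy is tame.

*Step 3: some tame policy from $\alpha$ diverges with positive probability.* By Lévy's zero-one law, some finite path $h$ has $\Pr^\tau_\alpha[E\mid h]>\frac34$. Follow $\tau$, but switch permanently to a tame policy in either of two cases:

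- the run deviates from $h$;
- after $h$, the conditional $\tau$-probability of $E$ falls below $\frac12$.

Given $h$, a switch has probability at most $\frac12$, by the maximal inequality for nonnegative martingales. Runs without a switch lie in $E$ almost surely, again by Lévy's law. The new policy is therefore tame and diverges with positive probability.

*Step 4: comparison with the fixed point.* For $\beta\in D^{\downarrow}$, let
$$R_\beta(u)=\inf_z z\cdot u,$$
where $z$ ranges over the return sub-distributions of tame policies from $\beta$. Put $R_\beta=1$ for all other heads. By Step 3, $R_\alpha(\mathbf 1)<1$.

A tame policy stays tame when it is conditioned on a finite path or restricted to a call. Splitting as in Lemma 1 therefore gives $\Phi^0(R)\le R$.

A tame policy from a lower head terminates almost surely. Thus $R_\beta\ge S^0_\beta\ge G_\beta$ for all $\beta\notin D$. For $\beta\in D$, monotonicity and Lemma 2 give
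$$\Phi^\theta(R,G)_\beta\le\Phi^\theta(R)_\beta\le R_\beta-\gamma\,\mathrm{osc}_\beta .$$
The function $R_\beta$ is an infimum of 0-pieces. Lemma 3 yields $\lceil\Phi^\theta(R,G)\rceil_0\le R$ on $D$. The least fixed point therefore satisfies $G^D\le R$ on $D$, and so $\alpha$ is marked. ∎

### C.2 Reduction to Safety

**Proof of Lemma 8.** Fix $u$, and take $z$ from Lemma 7(1). If $z=0$, then $V^\eta_\beta(u)\le V^\theta_\beta(u)=0$ and we are done. Otherwise put $x=z/|z|$. Then
$$V^\eta_\beta(u)\le V^\theta_\beta(u)\le z\cdot u\le(1-g)\,x\cdot u .\tag{2}$$

Fix $\varepsilon>0$, and use the payoff that defines the parity summary. We take two laws on runs from $\beta$.

- The law $\mu$ follows a $\theta$-policy attaining $\Phi^\theta(V^\eta)_\beta(u)$ for $N$ steps, and then an $\varepsilon$-optimal $\eta$-policy. By Lemma 1, its expected payoff is at most $\Phi^\theta(V^\eta)_\beta(u)+\varepsilon$.
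- The law $\nu$ is that of a $\theta$-policy with expected payoff at most $z\cdot u+\varepsilon$.

By convexity, the conditional distributions of $\mu+\gamma\nu$ lie in $\mathcal P^\theta$ for the first $N$ steps and in $\mathcal P^\eta$ afterwards. The measure
$$\mu+\gamma\nu-\gamma\sum_rx(r)[\pi_{\beta,r}]$$
has mass 1. By Lemma 13, it is the law of an $\eta$-policy. Evaluating its payoff gives
$$V^\eta_\beta(u)\le\Phi^\theta(V^\eta)_\beta(u)+\gamma\,(z\cdot u-x\cdot u)+2\varepsilon .$$
By (2), $z\cdot u-x\cdot u\le-g\,x\cdot u\le-g\,V^\eta_\beta(u)$. Let $\varepsilon\to0$. ∎

**Proof of Lemma 9.** For a run of $\mathcal R$, let $n\in\mathbb N\cup\{\infty\}$ be its number of visits to $M$. Let $Y=u_0(r)$ if the run terminates in $r$, and $Y=1$ otherwise.

The choices of a policy of $\mathcal R'$ on paths avoiding $\bot$ define a policy $\tau$ of $\mathcal R$. They also define a probability $\zeta_i$ of continuing at the $i$-th visit to $M$. Stopped runs pay 0, so the expected safety payoff in $\mathcal R'$ is
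$$\mathbb E^\tau_{\alpha_0}\Big[Y\prod_{i\le n}\zeta_i\Big].\tag{3}$$

*Upper bound.* Every 0-policy $\tau$ arises in this way, with $\zeta_i=(1+\zeta)/2<1$. By Lemmas 6(2) and 7(2), almost every violating run has $Y=0$ or $n=\infty$. Hence (3) is at most $\Pr^\tau_{\alpha_0}[\mathsf{Parity}(C)]$. This proves $S'^{\,0}_{\alpha_0}(u_0)\le\mathrm{val}^0$.

*Lower bound.* For a $t$-policy of $\mathcal R'$, the policy $\tau$ is a $\theta$-policy and all $\zeta_i\ge\zeta$. It therefore suffices to prove $\mathrm{val}^\eta\le\mathbb E^\tau_{\alpha_0}[Y\zeta^n]$.

Put $W(c)=V^\eta_c(u_0)$, and cut the run of $\mathcal R$ into blocks. A block that starts at a marked head ends after $N$ steps or when that call returns, whichever comes first. Every other block is one step. Let $d_j$ be the configuration after $j$ blocks, and let $k_j$ count those of the first $j$ blocks that start at a marked head.

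For a block starting at a marked head, (1) and Lemma 8 give
$$\mathbb E[W(d_{j+1})\mid\text{past}]\ge(1+\gamma g)\,W(d_j).$$
For any other block, this conditional expectation is at least $W(d_j)$, since $\tau$ is an $\eta$-policy. Hence
$$Z_j=W(d_j)(1+\gamma g)^{-k_j}$$
is a bounded submartingale with $Z_0=\mathrm{val}^\eta$.

Let $n_j$ be the number of visits to $M$ in the first $j$ blocks. Then $n_j\le Nk_j$, so $(1+\gamma g)^{-k_j}\le\zeta^{Nk_j}\le\zeta^{n_j}$. Also $\limsup_jW(d_j)\le Y$. Thus $\limsup_jZ_j\le Y\zeta^n$, and the reverse Fatou lemma finishes the proof. ∎

### C.3 Correctness and Consequences

**Proof of Theorem 10.** Every rule of $\mathcal R'$ has probability at least $\min\{2\kappa,(1-\zeta)/2\}\ge2t$. So Theorem 5 applies to $\mathcal R'$ with slacks 0 and $t$. By Lemma 9,
$$\mathrm{val}^\eta\le S'^{\,t}_{\alpha_0}(u_0)\le G'_{\alpha_0}(u_0)\le S'^{\,0}_{\alpha_0}(u_0)\le\mathrm{val}^0 .$$
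The output is algebraic because the masses of $G'$ are.

The algorithm has three consecutive stages of fixed-point computation. In the middle stage, the components are treated independently. Each stage is elementary in the size of its input, so the whole algorithm is elementary. ∎

**Proof of Corollary 11.** Let $k$ be the largest number of rules of a head, and let $0\le\delta<\delta'\le\delta_0$ be rational. Enlarging a ball of radius $\delta$ by $(\delta'-\delta)/k$ stays inside the ball of radius $\delta'$, in either norm. Theorem 10 therefore computes a number $v(\delta,\delta')$ with
$$\mathrm{val}(\delta')\le v(\delta,\delta')\le\mathrm{val}(\delta).$$

(1) If $v(\delta,\delta')\ge\lambda$, then $\rho(\lambda)\ge\delta$. Otherwise $\rho(\lambda)\le\delta'$. Applying this test to the trisection points of an interval containing $\rho(\lambda)$ shortens the interval by a third.

(2) For small rational $h>0$, we have
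$$\mathrm{val}(\delta+h)\le v(\delta,\delta+h)\le\mathrm{val}(\delta)\le v(\delta-h,\delta)\le\mathrm{val}(\delta-h).$$
Halve $h$ until the two computed bounds differ by less than $\varepsilon$. This halts unless $\mathrm{val}$ has a jump of size at least $\varepsilon$ at $\delta$. A monotone function with values in $[0,1]$ has at most $1/\varepsilon$ such jumps. ∎

## Appendix D: Proof of Theorem 12

A *simple probabilistic automaton* has all its transition probabilities in $\{0,\frac12,1\}$. Equivalently, on each letter a fair coin selects one of two deterministic transition functions. Let $f(w)$ be the probability that such an automaton $\mathcal A$ accepts the word $w$. It is undecidable whether $f(w)>\frac12$ for some $w$ (Paz 1971; in this form, Gimbert and Oualhadj 2010).

**Construction.** Given $\mathcal A$, consider the following procedure $P$. Every coin shows heads with a probability in $[a,\frac12]$ chosen by the environment.

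1. While a toss shows heads, push a letter. Choose the letter by a fixed number of further tosses, so that every letter is possible.
2. Toss a coin and remember the result.
3. Pop the letters and feed them to $\mathcal A$. For each letter, toss a coin to select the transition. If it shows heads, also call $P$.
4. Call $P$ if the remembered result is tails and $\mathcal A$ accepts, or if it is heads and $\mathcal A$ rejects. Then return.

A caller saves its finite local state on the stack, so $P$ is an $[a,\frac12]$-coin chain. For an invocation of $P$, let $w$ be its word in the order of popping.

The *weight* of an active invocation is the expected number of direct calls it would still make if all remaining coins were fair. Consider an invocation just before a toss of the loop condition in step 1, with $k$ letters pushed. It will push one more letter on average, so its weight is
$$\frac{k+1}2+\frac12=\frac k2+1 .$$
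In particular, a fresh invocation has weight 1.

Let $W$ be the total weight of the active invocations. Calls and returns leave $W$ unchanged. At each toss, $W$ is the average of its two possible next values.

**If $f(w)\le\frac12$ for all $w$, then $P$ terminates almost surely under every policy.** We check that heads never yields a smaller weight than tails.

- For the loop condition, the difference is 1.
- For the choice of a letter, it is 0.
- In step 2, it is $1-2f(w)\ge0$.
- In step 3, heads adds one call and changes the probability of the final call by at most 1.

Heads has probability at most $\frac12$, so $W$ is a nonnegative supermartingale and converges almost surely. Each toss of the loop condition changes $W$ by $\frac12$. Hence there are almost surely finitely many such tosses. There are then finitely many invocations and letters, and the run terminates.

**If $f(w)>\frac12$ for some $w$, then some policy diverges with positive probability.** Use bias $a$ in step 2 whenever the current word has $f(w)>\frac12$, and bias $\frac12$ everywhere else. The invocations form a Galton–Watson tree whose mean offspring number is
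$$1+\big(\tfrac12-a\big)\,\mathbb E\big[\max\{0,\,2f(w)-1\}\big].$$
Every word has positive probability, so this mean exceeds 1. The tree is therefore infinite with positive probability, and in that case the run does not terminate. This proves (1).

For (2), add a main loop that calls $P$ forever. The Büchi objective is to return to this loop infinitely often. In the first case, its value is 1. In the second case, under the policy above, the successive calls from the loop are independent and each diverges with the same positive probability. So some call diverges almost surely, and the value is 0. ∎
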